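\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\,\mathrm d}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}

\title[Dimension Monotonicity beyond the Unitary Case]{Dimension Monotonicity beyond the Laguerre Unitary Ensemble: All Positive Orthogonal Moments and Symplectic Moments up to Order Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $C^{(\beta)}_{s,\lambda}(N)$ be the normalized moment of order $s>0$ of the
Laguerre $\beta$-ensemble with size $N$ and real shape $\lambda\ge0$, and let
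$\Gamma^{(\beta)}_{N,s,\lambda}=C^{(\beta)}_{s,\lambda}(N)-C^{(\beta)}_{s,\lambda}(N+1)$.
For $\beta=2$, Hutn\'ik found the sign of this decrement at $\lambda=0$ and
proved that it increases with $\lambda$. We extend both theorems to $\beta=1$,
for every $s>0$ and every $N$. The square orthogonal moments increase with $N$
for $0<s<1$ and decrease for $s>1$, and the decrement is strictly increasing in
$\lambda\ge0$. Earlier orthogonal results concerned $s=1/2$, with shape
monotonicity only for $\lambda\le1$. For $\beta=4$ we determine the sign of the
decrement when $0<s\le2$ and prove shape monotonicity when $1\le s\le2$; at
$s=6$ the square sequence is not monotone. For $\beta=1$, $0<s<1$, and for
$\beta=4$, $1<s\le2$, the decrement vanishes at exactly one shape, which
converges as $N\to\infty$ to
\[
 \Bigl(\frac2\beta-1\Bigr)
 \Bigl(1-\frac{\sqrt\pi\,\Gamma(s+1)}{2\,\Gamma(s+1/2)}\Bigr).
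\]
The proof also strengthens the unitary shape theorem by a power of $N$.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The three ensembles and the question}
For $\beta\in\{1,2,4\}$ and real $\lambda\ge0$, let $x_1,\dots,x_N>0$ have joint
density proportional to
\[
 \prod_{i=1}^N x_i^{\beta(\lambda+1)/2-1}\e^{-\beta x_i/2}
 \prod_{i<j}|x_i-x_j|^\beta .
\]
For integer $\lambda$ these are the squared singular values of an
$N\times(N+\lambda)$ real, complex or quaternion Gaussian matrix with entries of
variance one. For $s>0$ put
\[
 C^{(\beta)}_{s,\lambda}(N):=N^{-s-1}\,\E\sum_{i=1}^Nx_i^s,\qquad
 \Gamma^{(\beta)}_{N,s,\lambda}
 :=C^{(\beta)}_{s,\lambda}(N)-C^{(\beta)}_{s,\lambda}(N+1).
\]
The natural reference level is the Marchenko--Pastur moment
\[
 m_s:=\frac1{2\pi}\int_0^4x^s\sqrt{\frac{4-x}{x}}\dd x
 =\frac{4^s\Gamma(s+1/2)}{\sqrt\pi\,\Gamma(s+2)}.
\]
We ask for the sign of the decrement at each finite $N$, and for its dependence
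on $\lambda$. The order $s=1$ is trivial, since
$C^{(\beta)}_{1,\lambda}(N)=1+\lambda/N$.

\subsection{Earlier work}
At $(s,\lambda)=(1/2,0)$, Bandeira, Kennedy and Singer
\cite[Conjecture~8]{BKS} predicted decrease in $N$ for $\beta=2$ and increase
for $\beta=1$. Hutn\'ik proved both statements \cite{H1,H2}, and Abreu and Patil
\cite{AP} refined the complex one.

For $\beta=2$ all positive orders are understood. The square sequence decreases
for $s\in(0,1)\cup(2,\infty)$ and increases for $s\in(1,2)$; see \cite{H1} and
Baslingker and Dan \cite{BD}. Moreover,
$\partial_\lambda\Gamma^{(2)}_{N,s,\lambda}>0$ for all $s>0$ and $\lambda\ge0$
\cite[Theorem~2.5]{H1}. These proofs rest on a closed three-term recurrence in
$N$ due to Cunden, Mezzadri, O'Connell and Simm \cite{CMOS}.

For $\beta=1$ the closest work is \cite{H2}, which treats $s=1/2$. There the
decrement is shown to be negative at $\lambda=0$, positive for $\lambda\ge1$,
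and increasing on $0\le\lambda\le1$. The problem for general $s$ in the
orthogonal and symplectic classes is raised in the conclusion of \cite{H1}. We
settle its sign and monotonicity questions for $\beta=1$, and part of them for
$\beta=4$.

\subsection{Dependence on the shape}
The unitary shape theorem says that $\partial_\lambda C^{(2)}_{s,\lambda}(N)$
decreases in $N$. Theorem~\ref{thm:unitary} shows that it still decreases after
multiplication by $N^{\gamma_s}$, where
\begin{equation}\label{eq:gamma}
 \gamma_s:=s\quad(0<s<1),\qquad
 \gamma_s:=\tfrac35\quad(1\le s\le2),\qquad
 \gamma_s:=\tfrac12\quad(s>2).
\end{equation}
This gain lets us pass to the other classes. For all $s>0$, $\lambda\ge0$ and
$N\ge1$, Theorem~\ref{thm:shape1} gives
\[
 \partial_\lambda\Gamma^{(1)}_{N,s,\lambda}
 \ge\min\{s^2,\tfrac17\}\,\partial_\lambda\Gamma^{(2)}_{N,s,\lambda}>0 .
\]
Theorem~\ref{thm:shape4} gives
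$\partial_\lambda\Gamma^{(4)}_{N,s,\lambda}>0$ for $1\le s\le2$.

\subsection{Sign diagrams and transitions}
The table shows the sign of $\Gamma^{(\beta)}_{N,s,0}$, valid for every
$N\ge1$. The middle row is the known one; the others are
Theorems~\ref{thm:sign1} and~\ref{thm:sign4}.
\[
\begin{array}{c|cccc}
 &0<s<1&1<s<2&s=2&s>2\\ \hline
 \beta=1&-&+&+&+\\
 \beta=2&+&-&0&+\\
 \beta=4&+&-&-&\text{can depend on }N
\end{array}
\]
In particular, let $X$ be an $N\times N$ real Gaussian matrix. Its normalized
Schatten moment $N^{-1-p/2}\E\|X\|_{S_p}^p$ increases strictly with $N$ for
$0<p<2$ and decreases strictly for $p>2$.

Every plus sign persists for all $\lambda\ge0$. Every minus sign changes exactly
once as $\lambda$ grows. For the minus signs in the rows $\beta=1,4$,
Theorem~\ref{thm:crossing} shows that the crossing converges to
\begin{equation}\label{eq:lambda-star}
 \lambda^*_{\beta,s}:=\Bigl(\frac2\beta-1\Bigr)
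 \Bigl(1-\frac{\sqrt\pi\,\Gamma(s+1)}{2\,\Gamma(s+1/2)}\Bigr).
\end{equation}
The value $\lambda^*_{1,1/2}=1-\pi/4$ was found in \cite{H2}, together with a
second-order term. We do not compute second-order terms here.

\subsection{Method and organization}
We expand the orthogonal and symplectic corrections in off-diagonal Laguerre
integrals. Such expansions go back at least to \cite{AFNvM} and were applied to
integer moments in \cite{MS}. Their use for dimension monotonicity, with Abel
summation of the infinite tail, comes from \cite[Theorem~2.5]{H2}. Our
additional step is to recognize the $m$th diagonal as $\binom sm$ times an
explicit weight times the $m$th Ces\`aro mean of one unitary sequence. Each mean
satisfies its own three-term recurrence, and this gives comparisons that are
uniform in $s$, $\lambda$ and $N$.

Section~\ref{sec:formula} derives the expansion and the comparisons.
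Section~\ref{sec:shape} proves shape monotonicity, Section~\ref{sec:sign} the
sign diagrams, and Section~\ref{sec:critical} the results on crossings.

\section{The Ces\`aro formula and ratio estimates}\label{sec:formula}

\subsection{Notation and unitary input}
Write $M=N+\lambda$, $c=s(s+1)$ and $B_j=|\binom s{2j}|=O(j^{-s-1})$, and let
$(a)_m$ be the rising factorial. A prime denotes the derivative in the shape. We
put
\[
 \nabla f(N)=f(N)-f(N+1),\qquad \Delta f(N)=f(N+1)-2f(N)+f(N-1),
\]
and often omit the argument $N$.

Let $F_s(x)=(1+x)^{s+1}+(1-x)^{s+1}-2-cx^2$ on $[0,1]$, and let
$a_s=(s+1)m_s/2=\frac12\binom{2s}s$. We use the following facts from \cite{H1}.
\begin{itemize}
\item[(U1)] For fixed $\lambda\ge0$, $C^{(2)}_{s,\lambda}(N)\to m_s$ and
$N^2\Gamma^{(2)}_{N,s,\lambda}\to a_s\lambda$.
\item[(U2)] If $s\notin(1,2)$, then $F_s\ge0$ and
$\Gamma^{(2)}_{N,s,\lambda}\ge0$ for all $\lambda\ge0$. If $1\le s\le2$, then
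$\Gamma^{(2)}_{N,s,0}\le0$.
\item[(U3)] $\Gamma^{(2)}_{N,s,0}
=[N(N+1)]^{-s-1}\sum_{k=1}^Nk^{2s+2}F_s(1/k)C^{(2)}_{s,0}(k)$.
\end{itemize}

Three binomial estimates will be needed:
\begin{align}
 0\le-F_s(x)&\le\tfrac14s(s-1)x^4, &&1<s<2,\label{eq:F}\\
 \sum_{j\ge1}jB_j&=s2^{s-3}\le \tfrac14s^2, &&1<s\le2,\label{eq:bin1}\\
 \sum_{m\ge k+2}m\Bigl|\binom sm\Bigr|
 &=s\Bigl|\binom{s-2}k\Bigr|\le\frac s{4k}\le\frac38,
 &&k=\lfloor s\rfloor\ge2.\label{eq:bin2}
\end{align}
In \eqref{eq:F}, the series of $-F_s$ starts at $x^4$ and has nonnegative
coefficients. With $u=s-1$, its value at $1$ is
\[
 4+3u+u^2-4\cdot2^u\le(3-4\log2)u+(1-2\log^22)u^2\le\tfrac14u(1+u).
\]
For \eqref{eq:bin1}, differentiate $(1+x)^s+(1-x)^s$ at $x=1$. For
\eqref{eq:bin2}, use $m\binom sm=s\binom{s-1}{m-1}$ and Pascal's rule. Then,
with $f=s-k$, note that $k!\,|\binom{s-2}k|\le(k-1)!\,f(1-f)$.

\subsection{Off-diagonal integrals as Ces\`aro means}
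Let $g_n=(\Gamma(n+\lambda+1)/n!)^{1/2}$, and let
$\phi_n(x)=g_n^{-1}x^{\lambda/2}\e^{-x/2}L_n^\lambda(x)$ be the orthonormal
Laguerre functions. The unitary one-point density is
$\rho_N=\sum_{n<N}\phi_n^2$. For $m\ge0$ and $N\ge1$ define
\[
 S_m(N):=q\;{}_3F_2(1-N,-s,s+1;\,m+1,\lambda+1;\,1),\qquad
 q:=\frac{\Gamma(\lambda+s+1)}{\Gamma(\lambda+1)},
\]
and put $e_0=q$ and $e_k=S_0(k+1)-S_0(k)$ for $k\ge1$. The continuous dual Hahn
recurrence \cite[(9.3.4)]{KLS}, with parameters
$(\frac12,m+\frac12,\lambda+\frac12)$, reads
\begin{equation}\label{eq:rec}
\begin{aligned}
 &(N+m)M\,[S_m(N+1)-S_m(N)]\\
 &\qquad=cS_m(N)+(N-1)(M+m-1)[S_m(N)-S_m(N-1)].
\end{aligned}
\end{equation}
Here and below, terms with a factor $N-1$ are absent at $N=1$.

\begin{lemma}[Ces\`aro means]\label{lem:cesaro}
For integers $m\ge0$,
\begin{gather}
 \int_0^\infty x^s\phi_{N-1}\phi_{N-1+m}\dd x
 =(-1)^m\binom sm\sqrt{\frac{(N)_m}{(M)_m}}\;S_m(N),\label{eq:offdiag}\\
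 S_m(N)=\sum_{k=0}^{N-1}\frac{(N-k)_m}{(N)_m}\,e_k.\label{eq:cesaro}
\end{gather}
For $m\ge1$,
\begin{equation}\label{eq:contig}
 (N+m-1)S_m(N)=(N-1)S_m(N-1)+mS_{m-1}(N).
\end{equation}
Moreover, $C^{(2)}_{s,\lambda}(N)=N^{-s}S_1(N)$ and $e_N=cS_1(N)/M$.
\end{lemma}

\begin{proof}
By continuity we may assume that $s$ is not an integer. Put $n=N-1$, expand
$L_n^\lambda$ in powers, and use
$\int_0^\infty x^{\lambda+p}\e^{-x}L_l^\lambda\dd x=\Gamma(\lambda+p+1)(-p)_l/l!$.
The integral in \eqref{eq:offdiag} becomes
\[
 \frac{q\,g_n}{g_{n+m}}\frac{(-s)_{n+m}}{(n+m)!}\,
 {}_3F_2(-n,s+1,\lambda+s+1;\,\lambda+1,s+1-n-m;\,1).
\]
Now \eqref{eq:offdiag} follows from the transformation \cite[Section~3.3]{AAR}
\[
 {}_3F_2(-n,a,b;d,e;1)=\frac{(e-a)_n}{(e)_n}\,
 {}_3F_2(-n,a,d-b;d,a+1-n-e;1).
\]
Identity \eqref{eq:contig} holds term by term, because
$(N-1)(2-N)_k=(N-1-k)(1-N)_k$. It gives
$(N)_mS_m(N)=m\sum_{l\le N}(l)_{m-1}S_{m-1}(l)$, and \eqref{eq:cesaro} follows by
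induction on $m$. In particular,
$NS_1(N)=\sum_{l\le N}S_0(l)=\int x^s\rho_N\dd x$. The second difference of this
sequence is $e_N$, and it equals $cS_1/M$ by \eqref{eq:rec}.
\end{proof}

\subsection{The orthogonal and symplectic corrections}
For $\beta=1$ and $j\ge1$, set
\[
 w_j(N):=\frac1N\prod_{i=0}^{j-1}\frac{N+2i}{M+2i+1},\qquad
 t_j(N):=N^{-s}w_j(N)S_{2j}(N).
\]
For $\beta=4$ we always write $n=2N$, $\mu=2\lambda$ and $M=n+\mu$. In that case
all unitary quantities are taken at shape $\mu$, and primes are
$\mu$-derivatives. For $1\le j\le n/2$, set
\[
 \pi_j(n):=\frac1n\prod_{i=0}^{j-1}\frac{n-2i}{M-2i-1},\qquad
 \tau_j(n):=n^{-s}\pi_j(n)S_{2j}(n+1-2j),
\]
and let both vanish for other $j$.

\begin{proposition}[Ces\`aro formula]\label{prop:formula}
For $s>0$, $\lambda\ge0$ and $N\ge1$,
\begin{align}
 C^{(1)}_{s,\lambda}(N)&=C^{(2)}_{s,\lambda}(N)+\sum_{j\ge1}\binom s{2j}t_j(N),
 \label{eq:LOE}\\
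 C^{(4)}_{s,\lambda}(N)&=C^{(2)}_{s,\mu}(n)-\sum_{j\ge1}\binom s{2j}\tau_j(n).
 \label{eq:LSE}
\end{align}
The first series converges absolutely and may be differentiated termwise in
$\lambda$.
\end{proposition}

\begin{proof}
For fixed $N$ and bounded $\lambda$, \eqref{eq:cesaro} gives $t_j=O(1)$ and
$t_j'=O(\log 2j)$. This proves the last assertion.

\smallskip\noindent\emph{The one-point densities.}
Put $\psi_l=x^{-1/2}\phi_l$, $b_l=\sqrt{l(l+\lambda)}$ and
$I_l=\int_0^\infty\psi_l$. We use the summation formulas of
\cite[Section~4]{AFNvM}; see also \cite[Section~3]{Bornemann}. In our
normalization, the orthogonal one-point density is
\begin{equation}\label{eq:density}
 \rho_N(x)+\frac{b_N}2\psi_{N-1}(x)\Bigl(\kappa_N-\int_0^x\psi_N\Bigr),
\end{equation}
where $\kappa_l=I_l/2$ for even $l$ and $\kappa_l=2/(b_lI_{l-1})$ for odd $l$.
For $\beta=4$, the points $2x_i$ have one-point density
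\begin{equation}\label{eq:density4}
 \frac12\Bigl(\rho_n(x)-\frac{b_n}2\psi_n(x)\int_0^x\psi_{n-1}\Bigr)
 \qquad\text{(at shape $\mu$)}.
\end{equation}

Let $\alpha=(\lambda+1)/2$, and let $P$ be the Gamma$(\alpha)$ distribution
function. The Laguerre generating function gives
\begin{equation}\label{eq:gf}
 \sum_{l\ge0}z^lg_l\int_0^x\psi_l
 =\frac{2^\alpha\Gamma(\alpha)}{(1-z^2)^\alpha}\,
 P\Bigl(\frac{x(1+z)}{2(1-z)}\Bigr),\qquad -1<z<1.
\end{equation}
By Cauchy's estimates, the series converges uniformly in $x$. Letting
$x\to\infty$ and using the duplication formula, we find for both parities
\[
 g_l\kappa_l=2^{\alpha-1}\frac{\Gamma(l/2+\alpha)}{\Gamma(l/2+1)},\qquad
 b_l\kappa_l\kappa_{l-1}=1.
\]
The Laguerre identity
$2\frac{\mathrm d}{\mathrm dx}(x\psi_l)=b_{l+1}\psi_{l+1}-b_l\psi_{l-1}$
therefore integrates to
\begin{equation}\label{eq:tele}
 \kappa_{l+1}^{-1}\int_0^x\psi_{l+1}-\kappa_{l-1}^{-1}\int_0^x\psi_{l-1}
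 =2\kappa_lx\psi_l(x),
\end{equation}
with the second term absent at $l=0$.

\smallskip\noindent\emph{The symplectic sum.}
Telescoping \eqref{eq:tele} turns the subtracted term in \eqref{eq:density4}
into $\sum_{j=1}^N(\kappa_{n-2j}/\kappa_n)\phi_{n-2j}\phi_n$. Since
$\kappa_{l+1}/\kappa_{l-1}=b_l/b_{l+1}$, formula \eqref{eq:offdiag} gives
\eqref{eq:LSE}.

\smallskip\noindent\emph{The orthogonal series.}
Let
$R_l=\int_0^\infty x^s\psi_{N-1}(x)\bigl(1-\kappa_l^{-1}\int_0^x\psi_l\bigr)\dd x$.
The correction in \eqref{eq:density} has $s$th moment $R_N/(2\kappa_{N-1})$. By
\eqref{eq:tele} and \eqref{eq:offdiag},
\[
 \frac{R_{N+2j-2}-R_{N+2j}}{2\kappa_{N-1}}=\binom s{2j}Nw_jS_{2j}.
\]
Hence $R_{N+2j}$ has a limit, and it remains to show that the limit is zero.
Restrict $l$ to the parity of $N$ and let $z\uparrow1$. By Stirling's formula,
$(1-z^2)^\alpha\sum z^lg_l\kappa_l\to2^{\alpha-1}\Gamma(\alpha)$. By
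\eqref{eq:gf} at $\pm z$, the function
$(1-z^2)^\alpha\sum z^lg_l\int_0^x\psi_l$ converges boundedly on $x>0$ to the
same constant. So the averages of $R_l$ with the positive weights
$z^lg_l\kappa_l$ tend to zero. The total weight diverges, so the limit of
$R_{N+2j}$ is zero.
\end{proof}

The definitions of the weights give directly
\begin{gather}
 \frac{(N+1)w_j(N+1)}{Nw_j(N)}
 =\prod_{i=0}^{j-1}\Bigl(1+\frac{\lambda+1}{(N+2i)(M+2i+2)}\Bigr),
 \qquad w_j\le\frac1{N+1},\label{eq:w}\\
 \pi_j(n+2)=\frac{M+1-2j}{M+1}\,\pi_j(n)+\frac{2j-2}{M+1}\,\pi_{j-1}(n).
 \label{eq:urn}
\end{gather}

\subsection{Ratios of consecutive dimensions}
Put $\delta_m(N)=S_m(N+1)/S_m(N)-1$, and write $\tilde u=u/(1+u)$. Then
\eqref{eq:rec} becomes
\begin{equation}\label{eq:riccati}
 (N+m)M\,\delta_m(N)=c+(N-1)(M+m-1)\,\tilde\delta_m(N-1).
\end{equation}
As in \cite[Lemma~2.4]{H1}, we differentiate the recurrence and follow signs by
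induction. For integer $m$, let $\Psi_m(N)=S_m(N)/(M)_m$.

\begin{lemma}[Monotone ratios]\label{lem:ratios}
Let $s>0$ and $\lambda\ge0$, and let $m\ge0$ be an integer.
\begin{enumerate}
\item[(a)] We have $S_m>0$, $0<\delta_m\le c/N$ and $\delta_m'<0$. Both
$\delta_m$ and $S_m$ are nonincreasing in $m$.
\item[(b)] $N^{-s}S_m(N)\to\ell_m:=m_s\,m!\,\Gamma(s+2)/\Gamma(m+s+1)$. If
$m\ge1$, then $S_m/S_1\ge m!/(s+2)_{m-1}$.
\item[(c)] Each of $-\nabla\Psi_m$, $\nabla(\Psi_m'/\Psi_m)$ and $\Psi_m'$ has
the sign of $s-m$.
\item[(d)] $S_m'/S_m\ge\sum_{i=0}^{k-1}(M+i)^{-1}$ for every integer
$1\le k\le\min\{s,m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Positivity and $\delta_m\le c/N$ follow from \eqref{eq:riccati} by
induction, since $(M+m)/M\le(N+m)/N$. Next,
\[
 (N+m)\delta_m'(N)=-\frac{c+(m-1)(N-1)\tilde\delta_m(N-1)}{M^2}
 +\frac{(N-1)(M+m-1)}M\,\tilde\delta_m'(N-1).
\]
The first numerator is positive, so $\delta_m'<0$ by induction. This argument
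works for real $m\ge0$, and $\delta_m$ is symmetric in $(m,\lambda)$. Hence
$\delta_m$ also decreases in $m$. Since $e_k>0$, \eqref{eq:cesaro} shows that
$S_m$ is nonincreasing in $m$.

(b) By (U1), $e_k\sim cm_sk^{s-1}$. Thus \eqref{eq:cesaro} gives the limit
$cm_s\int_0^1u^{s-1}(1-u)^m\dd u=\ell_m$. By (a), $S_m/S_1$ is nonincreasing in
$N$, with limit $\ell_m/\ell_1$.

(c) Put $\chi=(s-m)(s+m+1)$ and $\varepsilon_N=\Psi_m(N+1)/\Psi_m(N)-1$.
Substitution in \eqref{eq:rec} gives
\[
 (N+m)(M+m)\varepsilon_N=\chi+(N-1)(M-1)\tilde\varepsilon_{N-1}.
\]
So $\varepsilon_N$ has the sign of $\chi$. Let $d=|\chi|/(m+1)$. If
$(N-1)|\tilde\varepsilon_{N-1}|\le d$, then $|\varepsilon_N|\le d/(N+m)$. This
implies $N|\tilde\varepsilon_N|\le d$, because $d<m$ when $\chi<0$. The bound
therefore holds for all $N$. Now
\[
 (N+m)\varepsilon_N'=\frac{(m+1)(N-1)\tilde\varepsilon_{N-1}-\chi}{(M+m)^2}
 +\frac{(N-1)(M-1)}{M+m}\,\tilde\varepsilon_{N-1}'
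\]
shows inductively that $\varepsilon_N'$ has the sign of $-\chi$. This is the
second assertion. By (b), the integral of $\Psi_m'/\Psi_m$ over any compact
shape interval tends to zero as $N\to\infty$. Together with the second
assertion, this gives the third.

(d) For $m=k$ this is $\Psi_k'\ge0$. For $m>k$, \eqref{eq:contig} writes
$S_m(N)$ as a combination of $S_k(1),\dots,S_k(N)$ with nonnegative coefficients
independent of $\lambda$. The bound at $N$ holds for each of these terms.
\end{proof}

\begin{lemma}[Growth bounds]\label{lem:growth}
For all $N\ge1$, and for all $\lambda\ge0$ unless stated otherwise:
\begin{enumerate}
\item[(a)] $\delta_m\le s/N$ if $m\ge s$;
\item[(b)] $\delta_m\le s/\bigl(N+\frac{m+\lambda-s}2\bigr)$ if $s\le1\le m$;
\item[(c)] $\delta_1\ge s/\bigl(N+\frac{1-s}{1+s}\bigr)$ if $s\le1$ and
$\lambda=0$;
\item[(d)] $\delta_1\ge s/M$ if $s\ge1$;
\item[(e)] $N^{-s}S_m(N)$ is nonincreasing in $N$ if $m\ge2$ and $s>0$.
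\end{enumerate}
\end{lemma}

\begin{proof}
Insert $s/(N+\eta)$, with $\eta\ge0$, in \eqref{eq:riccati}. The left side minus
the right side is $s$ times
\[
 \frac{(m-\eta)(\lambda-\eta)}{N+\eta}
 +\frac{(\eta+s)(m+\lambda-\eta-s)}{N+\eta+s-1}.
\]
If this expression is nonnegative for all $N$, induction gives
$\delta_m\le s/(N+\eta)$. If it is nonpositive, the reverse bound holds. In (a)
take $\eta=0$. With the values of $\eta$ in (b) and (c), the expression equals,
respectively,
\[
 \frac{m\lambda}{N+\eta}+\frac{\eta(\eta+s)(1-s)}{(N+\eta)(N+\eta+s-1)}\ge0,
 \qquad
 s\eta\Bigl(\frac{\eta+s}{N+\eta+s-1}-\frac{\eta+1}{N+\eta}\Bigr)\le0 .
\]
For (d), the induction step is
$(N+1)\delta_1(N)\ge\frac cM+\frac{s(N-1)}{M+s-1}\ge\frac{s(N+1)}M$.
For $s\notin(1,2)$, part (e) follows from $\delta_m\le\delta_1$ and (U2). For
$1<s<2$ it follows from (a) and Bernoulli's inequality.
\end{proof}

At $\lambda=0$, the product in \eqref{eq:w} is less than
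$\prod_{l\ge N}\frac{(l+1)^2}{l(l+2)}=\frac{N+1}N$. Hence $\nabla w_j>0$, and
Lemma~\ref{lem:growth}(e) gives
\begin{equation}\label{eq:t-decr}
 \nabla t_j\ge N^{-s}S_{2j}\,\nabla w_j>0,\qquad
 \nabla t_1\ge\frac{t_1}{N+2}\qquad(\lambda=0).
\end{equation}

\section{Shape monotonicity in the three classes}\label{sec:shape}

Let $A(N)=\partial_\lambda C^{(2)}_{s,\lambda}(N)=N^{-s}S_1'(N)$, so that
$\partial_\lambda\Gamma^{(2)}_{N,s,\lambda}=\nabla A$. Lemma~\ref{lem:ratios}(c)
gives $S_0'>0$, and hence $S_m'>0$ by \eqref{eq:contig}. It also shows that
$e_k'=c\Psi_1'(k)$ has the sign of $s-1$ for $k\ge1$. For $m\ge1$,
\eqref{eq:cesaro} yields
\begin{equation}\label{eq:weights}
\begin{aligned}
 S_m'(N)&=\frac m{N+m-1}\sum_{k=1}^N\frac{(N+1-k)_{m-1}}{(N)_{m-1}}\,S_0'(k),\\
 \nabla S_m'(N)&=-\frac m{N(N+m)}\sum_{k=1}^N
 \frac{(N+1-k)_{m-1}}{(N+1)_{m-1}}\,k\,e_k'.
\end{aligned}
\end{equation}

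\subsection{A stronger unitary theorem}

\begin{theorem}[Power decay of the shape derivative]\label{thm:unitary}
Let $s>0$ and $\lambda\ge0$, and let $\gamma_s$ be as in \eqref{eq:gamma}. Then
$N^{\gamma_s}\partial_\lambda C^{(2)}_{s,\lambda}(N)$ is positive and strictly
decreasing in $N$.
\end{theorem}

\begin{proof}
For $s<1$ the claim is $\nabla S_1'>0$, which is contained in
\eqref{eq:weights}. Let $s\ge1$. We use a discrete Sturm comparison. Suppose
that $f(0)=h(0)=0$, and that $h>0$ and $h\Delta f\le f\Delta h$ for $N\ge1$.
Summation gives $f(N+1)h(N)\le f(N)h(N+1)$, so $f/h$ is nonincreasing. It is
strictly decreasing if the assumed inequality is strict.

\smallskip\noindent\emph{An upper bound for the derivative.}
Put $G=NS_1$ and $S_1(0)=0$. By Lemma~\ref{lem:cesaro},
\begin{equation}\label{eq:G}
 \Delta G=\frac c{NM}G,\qquad \Delta G'=\frac c{NM}\Bigl(G'-\frac GM\Bigr).
\end{equation}
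Lemmas~\ref{lem:growth}(d) and~\ref{lem:ratios}(c) give
$S_1(N+1)-S_1(N)\ge sS_1(N)/M$ and $S_1(N)-S_1(N-1)\ge S_1(N)/M$. Therefore
$J=sS_1-G'$ satisfies
\[
 \Delta J-\frac c{NM}J
 =\frac c{M^2}S_1(N)-\frac sN\bigl(S_1(N+1)-S_1(N-1)\bigr)\le0 .
\]
So $J/G=s/N-G'/G$ is nonincreasing in $N$. By (U1), its integral over any
compact shape interval tends to zero. Hence $J\ge0$, that is, $G\ge NG'/s$.

\smallskip\noindent\emph{Comparison with a power.}
With $v=N/M\in(0,1]$, \eqref{eq:G} now gives
\[
 N^2\frac{\Delta G'}{G'}\le cv\Bigl(1-\frac vs\Bigr)\le
 \begin{cases}
 s^2(s+1)/4\le s^2-s/2,&1\le s\le2,\\
 s^2-1,&s>2.
 \end{cases}
\]
Put $p=s+1-\gamma_s$. Then $N^2\Delta(N^p)/N^p=p(p-1)+N^2F_{p-1}(1/N)$. The last
term is nonnegative unless $2<p<3$, and in that range it is at least
$-(p-1)(p-2)/4$ by \eqref{eq:F}. For $s>2$ the total is thus at least
$s^2-\frac34$. For $1\le s\le2$ we have $p(p-1)-(s^2-s/2)=0.3s-0.24>0$. Here the
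negative term occurs only for $s>1.6$, where it is at least $-0.14$ and the
margin exceeds $0.24$. In all cases $\Delta G'/G'<\Delta(N^p)/N^p$. Hence
$G'/N^p=N^{\gamma_s}A$ is strictly decreasing.
\end{proof}

\subsection{The orthogonal decrement}

\begin{theorem}[Orthogonal shape monotonicity]\label{thm:shape1}
For every $s>0$, $\lambda\ge0$ and $N\ge1$,
\[
 \partial_\lambda\Gamma^{(1)}_{N,s,\lambda}
 \ge\min\{s^2,\tfrac17\}\,\partial_\lambda\Gamma^{(2)}_{N,s,\lambda}>0 .
\]
\end{theorem}

\begin{proof}
At $s=1$ the two decrements agree.

\smallskip\noindent\emph{The range $0<s<1$: the favorable sum.}
Here $\binom s{2j}=-B_j$, so
\begin{equation}\label{eq:split}
 \partial_\lambda C^{(1)}_{s,\lambda}(N)
 =A-\sum_jB_jN^{-s}w_jS_{2j}'+\sum_j(-w_j')\,B_jN^{-s}S_{2j}.
\end{equation}
Let $T_0=0$, and let $T_j$ be the partial sums of independent exponential
variables with rates $N+2,N+4,\dots$. Conditioning on $T_{j-1}$ shows that
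\[
 w_j=\int_0^\infty\e^{(1-\lambda)u}\,\mathbb P(T_{j-1}\le u<T_j)\dd u .
\]
Consequently $-w_j'>0$, and the partial sums
\[
 \sum_{j\le l}(-w_j')=\int_0^\infty u\,\e^{(1-\lambda)u}\,\mathbb P(T_l>u)\dd u
\]
decrease with $N$. The factor $B_jN^{-s}S_{2j}$ is nonincreasing in $N$ and
decreases to zero in $j$. By summation by parts, the last sum in
\eqref{eq:split} is nonincreasing in $N$.

\smallskip\noindent\emph{The range $0<s<1$: the opposing sum.}
Put $r=N/(N+1)$ and $y_j=Nw_j$, with $y_0=1$. By \eqref{eq:weights},
\[
 S_m'\le\frac{mN}{N+m-1}S_1',\qquad
 0\le\nabla S_m'\le\frac{m(N+1)}{N+m}\nabla S_1'.
\]
Since $w_j(N+1)\ge rw_j(N)$ by \eqref{eq:w}, it follows that
\begin{align*}
 N^s\nabla\bigl(N^{-s}w_jS_{2j}'\bigr)
 &\le w_j\bigl[(1-r^{s+1})S_{2j}'+r^{s+1}\nabla S_{2j}'\bigr]\\
 &\le\frac{2j\,y_j}{N+2j-1}\bigl[(1-r^{s+1})S_1'+r^s\nabla S_1'\bigr]\\
 &\le\frac{2j\,y_j}{N+2j-1}\cdot\frac{s+1}s\,N^s\nabla A .
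\end{align*}
The last step uses $1-r^{s+1}\le\frac{s+1}s(1-r^s)$. Now $2jB_j\le s(1-s)$ and
$y_j/(N+2j-1)\le y_{j-1}-y_j$. So the first sum in \eqref{eq:split} has
decrement at most $(1-s^2)\nabla A$, which proves the theorem for $s<1$.

\smallskip\noindent\emph{The range $s>1$: terms with $2j\le s$.}
Write
\begin{equation}\label{eq:t-Psi}
 t_j=N^{-s-1}\Psi_{2j}\prod_{i=0}^{j-1}(N+2i)(M+2i).
\end{equation}
By Lemma~\ref{lem:ratios}(c), $t_j'/t_j$ is positive and decreasing in $N$. So
$t_j(N+1)/t_j(N)$ decreases in $\lambda$, and it is less than one by
\eqref{eq:t-decr}. Thus $t_j'=t_j\cdot(t_j'/t_j)$ is a product of positive
decreasing sequences, and $\binom s{2j}\nabla t_j'>0$. This settles integer $s$.

\smallskip\noindent\emph{The range $s>1$: terms with $2j>s$.}
Let $s$ be a noninteger, $k=\lfloor s\rfloor$ and $2j\ge k+1$. By
Lemma~\ref{lem:ratios}(d),
\begin{equation}\label{eq:h}
 h_j:=-\frac{w_j'}{w_j}=\sum_{i=0}^{j-1}\frac1{M+2i+1}
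 \le\frac12\sum_{i=0}^{2j-1}\frac1{M+i}
 \le\frac jk\sum_{i=0}^{k-1}\frac1{M+i}\le\frac jk\,\frac{S_{2j}'}{S_{2j}}.
\end{equation}
All $e_l'$ are positive, so $S_{2j}'\le S_1'$. Put $D=A(N)/(N+1)$. Since
$t_j'=N^{-s}w_j(S_{2j}'-h_jS_{2j})$ and $A$ decreases, both $t_j'(N)$ and
$t_j'(N+1)$ lie in $[-(j/k-1)_+D,\,D]$. Hence
\[
 |\nabla t_j'|\le\max\{1,j/k\}\,D .
\]

If $2j=k+1$, the coefficient $\binom s{2j}$ lies in $(0,1)$, and we need a better
lower bound. In this case $s<2j<s+1$, so \eqref{eq:t-Psi} and
Lemma~\ref{lem:ratios}(c) give $\nabla t_j\ge0$. The sequence $S_{2j}'/S_{2j}$
decreases by Lemma~\ref{lem:ratios}(a). It is at least $h_j$ by \eqref{eq:h},
because $j\le k$. Therefore
\[
 \nabla t_j'\ge-t_j(N+1)\nabla h_j
 \ge-\frac{t_j(N+1)h_j(N+1)}{M+1}
 \ge-\frac{A(N+1)}{(N+1)(N+2)}\ge-\frac D3 .
\]

Adding these bounds gives $\sum_j\binom s{2j}\nabla t_j'\ge-\Lambda D$. By
\eqref{eq:bin1} and \eqref{eq:bin2}, we may take
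\[
 \Lambda=\frac{s^2}4-\frac23\binom s2=\frac{s(4-s)}{12}\le\frac13\quad(k=1),
 \qquad
 \Lambda=\frac13+\frac3{32}=\frac{41}{96}\quad(k\ge2).
\]
For $k\ge2$ we used $\max\{1,j/k\}\le2j/4$ when $2j\ge k+2$.
Theorem~\ref{thm:unitary} gives
$\nabla A\ge(1-\sqrt{N/(N+1)})\,A\ge D/2$. Hence
$\partial_\lambda\Gamma^{(1)}_{N,s,\lambda}\ge\frac7{48}\nabla A\ge\frac17\nabla A$.
\end{proof}

\subsection{The symplectic decrement}

\begin{theorem}[Symplectic shape monotonicity]\label{thm:shape4}
If $1\le s\le2$, then $\partial_\lambda\Gamma^{(4)}_{N,s,\lambda}>0$ for all
$\lambda\ge0$ and $N\ge1$.
\end{theorem}

\begin{proof}
We may assume $s>1$, so that $\binom s{2j}=B_j$. For $1\le j\le n/2$ put
$K=n+1-2j$ and
\[
 H_j=\sum_{i=0}^{j-1}\frac1{M-2i},\qquad
 \omega_j=\prod_{i=1}^{j-1}\frac{M-2i}{M+1-2i}
 \le\prod_{i=1}^{j-1}\frac{M-i}{M+1-i}=\frac{M+1-j}M .
\]
The numbers $U_j=M\omega_jH_j$ satisfy $U_1=1$ and
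$(M+1-2j)U_{j+1}=(M-2j)U_j+M\omega_j$. By induction, $U_j\le j$.

Up to a factor independent of $\mu$, $\tau_j$ equals
$\Psi_{2j}(K)\prod_{i<j}(M-2i)$. So $\tau_j'/\tau_j\le H_j$ by
Lemma~\ref{lem:ratios}(c). Lemma~\ref{lem:ratios}(d) with $k=1$ gives
\[
 \frac{\tau_j'}{\tau_j}\ge-\sum_{i=0}^{j-2}\frac1{M-2i-1}\ge-H_j,
\]
and in particular $\tau_1'\ge0$. Lemmas~\ref{lem:ratios}
and~\ref{lem:growth}(d) also give
\[
 n^s\tau_j\le\omega_j\Psi_1(K)\le\omega_j\Psi_1(n-1)
 \le\frac{\omega_jS_1(n)}{M+s-1}\le\frac{M\omega_jS_1'(n)}{n+s-1}.
\]
Thus $|\tau_j'(n)|\le jA(n)/(n+s-1)$. Since $A$ decreases, the same number
bounds $|\tau_j'(n+2)|$. Using $\tau_1'(n+2)\ge0$ and \eqref{eq:bin1}, we get
\[
 \sum_jB_j\bigl(\tau_j'(n)-\tau_j'(n+2)\bigr)
 \le\Bigl(\frac{s^2}2-\binom s2\Bigr)\frac{A(n)}{n+s-1}
 =\frac{sA(n)}{2(n+s-1)}\le\frac{A(n)}{n+1}.
\]
On the other hand, $(n+1)^5<n^2(n+2)^3$ for $n\ge2$. So
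Theorem~\ref{thm:unitary} gives
$A(n+2)/A(n)<(n/(n+2))^{3/5}<n/(n+1)$. Hence $A(n)-A(n+2)>A(n)/(n+1)$, and
\eqref{eq:LSE} finishes the proof.
\end{proof}

\section{The sign diagrams}\label{sec:sign}

\subsection{The orthogonal diagram}

\begin{theorem}[Orthogonal sign diagram]\label{thm:sign1}
For every $N\ge1$,
\[
 \Gamma^{(1)}_{N,s,0}<0\quad(0<s<1),\qquad
 \Gamma^{(1)}_{N,s,\lambda}>0\quad(s>1,\ \lambda\ge0).
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:shape1}, we may take $\lambda=0$ throughout.

\smallskip\noindent\emph{The range $s\ge2$.}
The sequence $N^{s+1}t_j$ increases and $t_j\le t_1$, so
$0<\nabla t_j\le(s+1)t_1/(N+1)$. A coefficient $\binom s{2j}$ can be negative
only if $2j\ge\lfloor s\rfloor+2>s+1$. By (U2), \eqref{eq:t-decr} and
\eqref{eq:bin2},
\[
 \Gamma^{(1)}_{N,s,0}\ge\frac{t_1}{N+2}-\frac{3t_1}{8(N+1)}>0 .
\]

\smallskip\noindent\emph{The range $1<s<2$.}
All coefficients in \eqref{eq:LOE} are positive. By (U2), (U3) and \eqref{eq:F},
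\[
 -\frac{\Gamma^{(2)}_{N,s,0}}{C^{(2)}_{s,0}(N)}
 \le\frac{s(s-1)}4\,\frac{N^{2s-1}}{[N(N+1)]^{s+1}}
 \le\frac{s(s-1)}{4N(N+1)^2}.
\]
Keeping only $j=1$ and using \eqref{eq:t-decr}, we obtain
\[
 \frac{\Gamma^{(1)}_{N,s,0}}{C^{(2)}_{s,0}(N)}
 \ge\frac{s(s-1)}{4(N+1)(N+2)}
 \Bigl(\frac{2S_2}{S_1}-\frac{N+2}{N(N+1)}\Bigr).
\]
At $N=1$ the bracket is $2-\frac32$. For $N\ge2$ it is positive because
$2S_2/S_1\ge4/(s+2)>1$.

\smallskip\noindent\emph{The range $0<s<1$: a sufficient inequality.}
The function $s\mapsto((1+1/N)^s-1)/s$ is convex, so on $(0,1)$ it is at most
$(1-s)\log(1+1/N)+s/N$. With Lemma~\ref{lem:growth}(c), this gives
$0\le(1+1/N)^s-1-\delta_1\le s(1-s)E_N$, where
\[
 E_N:=\log\Bigl(1+\frac1N\Bigr)-\frac1{N+1}
 -\frac{s(N-1)}{N(N+1)(N+1+s(N-1))}.
\]
Put $z_j=\nabla w_j>0$. By \eqref{eq:LOE} and \eqref{eq:t-decr}, the decrement
is negative provided that
\begin{equation}\label{eq:sufficient}
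 \sum_{j\ge1}\frac{z_jB_j}{s(1-s)}\,\frac{S_{2j}}{S_1}
 >\Bigl(\frac N{N+1}\Bigr)^sE_N .
\end{equation}

\smallskip\noindent\emph{The range $0<s<1$ with $N\ge3$.}
By Lemma~\ref{lem:ratios}(b), the left side of \eqref{eq:sufficient} is at least
$\sum_jz_ju_j$, where $u_j=(2-s)_{2j-2}/(2+s)_{2j-1}$. The numbers $(2+s)u_j$
are the even moments of a beta law, so $(u_j)$ is log-convex. Also
\[
 w_j(N)=k_N\int_0^1\frac{v^{N+2j-1}}{\sqrt{1-v^2}}\dd v,\qquad
 \frac1{k_N}=\int_0^1\frac{Nv^{N-1}}{\sqrt{1-v^2}}\dd v .
\]
The laws $Nv^{N-1}\dd v$ increase stochastically, so $k_N>k_{N+1}$. Hence
$(z_j)$ is a moment sequence of a positive measure and is log-convex too. We have
\begin{gather*}
 z_1=\frac1{(N+1)(N+2)},\qquad
 \frac{z_2}{z_1}=1-\frac{2N+5}{(N+3)(N+4)}\ge\frac{31}{42}>\frac{11}{15},\\
 u_1=\frac1{2+s},\qquad
 \frac{u_2}{u_1}=\frac{(2-s)(3-s)}{(3+s)(4+s)}\ge\frac{1-s}{2+s}.
\end{gather*}
Comparison with a geometric series gives $\sum_jz_ju_j\ge15z_1/(19+26s)$. On the
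other side, with $y=1/(N+1)\le\frac14$,
\[
 \frac{E_N}{z_1}=(1+y)\sum_{i\ge2}\frac{y^{i-2}}i
 -\frac{s}{\frac{N(N+1)}{(N-1)(N+2)}+\frac{sN}{N+2}}
 <0.755-\frac s{1.2+s},
\]
since $20(\log\frac43-\frac14)<0.755$. The inequality
$\frac{15}{19+26s}>0.755-\frac s{1.2+s}$ is equivalent to
$6.37s^2-3.901s+0.786>0$, and this quadratic has negative discriminant. So
\eqref{eq:sufficient} holds.

\smallskip\noindent\emph{The range $0<s<1$ with $N=2$.}
Here $S_m=q(1+c/(m+1))$, and
\[
 \frac{B_j}{s(1-s)}=\frac1{2j}\prod_{i=2}^{2j-1}\Bigl(1-\frac si\Bigr)
 \ge\frac1{2j}\Bigl(1-s\sum_{i=2}^{2j-1}\frac1i\Bigr).
\]
The values $z_1,\dots,z_6$ are
\[
 \tfrac13-\tfrac14,\quad \tfrac4{15}-\tfrac5{24},\quad
 \tfrac8{35}-\tfrac{35}{192},\quad \tfrac{64}{315}-\tfrac{21}{128},\quad
 \tfrac{128}{693}-\tfrac{77}{512},\quad \tfrac{512}{3003}-\tfrac{143}{1024}.
\]
They give $\sum_{j\le6}\frac{z_j}{2j}>0.0748$ and
$\sum_{j\le6}\frac{z_j}{2j}\sum_{i=2}^{2j-1}\frac1i<0.0414$. Multiply
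\eqref{eq:sufficient} by $S_1/q=1+c/2$. Using the exact value of $S_2$ and
$S_{2j}\ge q$ for $j\ge2$, we see that the left side is at least
$0.0748-0.0414s+s(s+1)/72$.

For the right side, $E_2\le0.0722-s/24$. Also $(3/2)^s\ge(5+s)/(5-s)$ by
convexity of $\operatorname{artanh}$, and
\[
 (1+s/3)(5+s)-(5-s)(1+c/2)=\tfrac16s(1-s)(7-3s)\ge0 .
\]
So the right side is at most $(1+s/3)(0.0722-s/24)$. The difference of the two
bounds is at least $0.0026-0.01s+s^2/36$, which is positive.

\smallskip\noindent\emph{The range $0<s<1$ with $N=1$.}
This case needs an exact argument, because the decrement has a double zero at
$s=0$. We have
\[
 C^{(1)}_{s,0}(1)=\frac{2^s\Gamma(s+1/2)}{\sqrt\pi}=2^{-s}\Gamma(s+2)\,m_s .
\]
In dimension two, $x_1+x_2$ is $\chi^2_4$ distributed and independent of
$\xi=2x_1/(x_1+x_2)$. The density of $\xi$ is $|x-1|/(2\sqrt{x(2-x)})$ on
$(0,2)$, and $C^{(1)}_{s,0}(2)=2^{-s}\Gamma(s+2)\,\E\xi^s$.

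Let $f$ be the density of $\xi$ minus the Marchenko--Pastur density. On $(0,2)$
it has the sign of $\pi^2(x-1)^2-(2-x)(4-x)$, and on $(2,4)$ it is negative. So
it changes sign at three points, with pattern $+,-,+,-$. Both laws have mean $1$
and logarithmic mean $-1$, so $f$ is orthogonal to $1$, $x$ and $\log x$.

Choose $h(x)=x^s-d_0-d_1x-d_2\log x$ to vanish at the three points. The function
$x\frac{\mathrm dh}{\mathrm dx}$ is strictly concave, so by Rolle's theorem it
has the sign pattern $-,+,-$. Hence $h$ has the same signs as $f$, and
$\E\xi^s-m_s=\int hf\dd x>0$.
\end{proof}

\subsection{The symplectic diagram}

\begin{theorem}[Symplectic sign diagram up to order two]\label{thm:sign4}
For every $N\ge1$,
\[
 \Gamma^{(4)}_{N,s,\lambda}>0\quad(0<s<1,\ \lambda\ge0),\qquad
 \Gamma^{(4)}_{N,s,0}<0\quad(1<s\le2).
\]
\end{theorem}

\begin{proof}
Let $Z(n)=n^s\sum_jB_j\tau_j(n)>0$. By \eqref{eq:LSE} and (U2), it is enough in
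both cases to show that $Z(n+2)<(1+2/n)^sZ(n)$. Write $m=2j$ and $K=n+1-m$, so
that $M+1=K+m+\mu$. By \eqref{eq:urn},
\[
 Z(n+2)=\sum_{j=1}^{N}\frac{\pi_j(n)}{M+1}
 \bigl[(K+\mu)B_jS_m(K+2)+mB_{j+1}S_{m+2}(K)\bigr].
\]
For $s\le2$ we have $mB_{j+1}\le\frac{m^2}{m+2}B_j\le(m-1)B_j$. Also
$S_{m+2}\le S_m$. So the $j$th term is at most $\Theta_j$ times the $j$th term
of $Z(n)$, where
\[
 \Theta_j=\frac{(K+\mu)(1+\delta_m(K))(1+\delta_m(K+1))+m-1}{M+1}.
\]

Suppose that $1<s\le2$ and $\mu=0$. By Lemma~\ref{lem:growth}(a), the numerator
is at most $K+2s+\frac{s(s-1)}{K+1}+m-1\le n+1+2s$.

Suppose that $0<s<1$, and put $\eta=(m+\mu-s)/2\ge(m+\mu)/4$. By
Lemma~\ref{lem:growth}(b), the product of the two growth factors is at most
$1+2s/(K+\eta)$. Since $\eta(M+1)\ge m\mu$, we have
$(K+\eta)(M+1)\ge(K+\mu)(n+1)$.

In both cases, therefore,
\[
 \Theta_j\le1+\frac{2s}{n+1}<1+s\log\Bigl(1+\frac2n\Bigr)
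 <\Bigl(1+\frac2n\Bigr)^s.\qedhere
\]
\end{proof}

\begin{remark}[Failure of monotonicity at order six]\label{rem:six}
Formula \eqref{eq:LSE} gives $C^{(4)}_{6,0}(1)=315/4$ and
$C^{(4)}_{6,0}(2)=17955/256$, so the first step is downward. By
Proposition~\ref{prop:first} below, all sufficiently late steps are upward. Thus
no symplectic sign diagram independent of $N$ can cover all $s>2$.
\end{remark}

\section{Critical shapes and crossings}\label{sec:critical}

\subsection{The decrement in large dimension}

\begin{proposition}[Leading term of the decrement]\label{prop:first}
Let $\beta=1$ and $s>0$, or $\beta=4$ and $s>1$. For fixed $\lambda\ge0$, we
have $C^{(\beta)}_{s,\lambda}(N)\to m_s$ and
\[
 N^2\Gamma^{(\beta)}_{N,s,\lambda}\longrightarrow
 a_s\bigl(\lambda-\lambda^*_{\beta,s}\bigr).
\]
\end{proposition}

\begin{proof}
The numbers $\binom sm\ell_m=\binom{2s}{s+m}$ are the Fourier coefficients of
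$|2\cos(\theta/2)|^{2s}$. Evaluation at $\theta=0$ and $\theta=\pi$ gives
\begin{equation}\label{eq:fourier}
 \sum_{j\ge1}\binom s{2j}\ell_{2j}=4^{s-1}-a_s=-a_s\lambda^*_{1,s}.
\end{equation}
By \eqref{eq:contig},
$N\tilde\delta_m(N)\to m(\ell_{m-1}/\ell_m-1)=s$ for fixed $m\ge1$.

\smallskip\noindent\emph{The orthogonal case.}
For fixed $j$ we have $Nt_j\to\ell_{2j}$ and $t_j(N+1)/t_j(N)=1-1/N+o(1/N)$.
Hence $N^2\nabla t_j\to\ell_{2j}$. By \eqref{eq:w} and
Lemma~\ref{lem:ratios}(a), the estimates $t_j=O(1/N)$ and
$t_j(N+1)/t_j(N)=1+O(1/N)$ hold uniformly in $j$. Dominated convergence, (U1)
and \eqref{eq:fourier} give both limits.

\smallskip\noindent\emph{The symplectic case.}
By \eqref{eq:urn}, $\sum_j\pi_j(n)=1/(\mu+1)$. So the indices $j>n/4$ contribute
$O(n^{-s-1})=o(n^{-2})$ to \eqref{eq:LSE}, at both $n$ and $n+2$. For $j\le n/4$
we have $\pi_j\le2/n$ and
\[
 \frac{\pi_j(n+2)}{\pi_j(n)}=\frac{n(M+1-2j)}{(M+1)(n+2-2j)}.
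\]
This ratio is $1+O(1/n)$ uniformly, and $1-2/n+O(n^{-2})$ for fixed $j$. As
before, $n^2(\tau_j(n)-\tau_j(n+2))$ converges boundedly to $2\ell_{2j}$.
Therefore $C^{(4)}_{s,\lambda}(N)\to m_s$ and
$n^2\Gamma^{(4)}_{N,s,\lambda}\to2a_s(\mu+\lambda^*_{1,s})$. Since
$\lambda^*_{4,s}=-\lambda^*_{1,s}/2$, this is the claim.
\end{proof}

\subsection{Uniqueness and location of the crossings}

\begin{theorem}[Orthogonal and symplectic transitions]\label{thm:crossing}
Let $\beta=1$ and $0<s<1$, or $\beta=4$ and $1<s\le2$. For every $N\ge1$ there
are $\lambda^{\mathrm{dec}}_N,\lambda^{\mathrm{lev}}_N>0$ such that, for all
$\lambda\ge0$,
\begin{align*}
 \operatorname{sgn}\Gamma^{(\beta)}_{N,s,\lambda}
 &=\operatorname{sgn}(\lambda-\lambda^{\mathrm{dec}}_N),\\
 \operatorname{sgn}\bigl(C^{(\beta)}_{s,\lambda}(N)-m_s\bigr)
 &=\operatorname{sgn}(\lambda-\lambda^{\mathrm{lev}}_N).
\end{align*}
Both crossings converge to $\lambda^*_{\beta,s}>0$ as $N\to\infty$.
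\end{theorem}

\begin{proof}
By Sections~\ref{sec:shape} and~\ref{sec:sign}, the decrement is negative at
$\lambda=0$ and strictly increasing in $\lambda$. The same then holds for
$C^{(\beta)}_{s,\lambda}(N)-m_s=\sum_{l\ge N}\Gamma^{(\beta)}_{l,s,\lambda}$. As
$\lambda\to\infty$ with $N$ fixed, $S_m/q\to1$ and the weights $w_j,\pi_j$ tend
to zero, uniformly in $m$ and $j$. So
$C^{(\beta)}_{s,\lambda}(N)\sim(\lambda/N)^s$, and both functions are positive
for large $\lambda$. This gives the two crossings.

The ratio $\Gamma(s+1)/\Gamma(s+1/2)$ increases strictly and equals $2/\sqrt\pi$
at $s=1$, so \eqref{eq:lambda-star} is positive in both cases. For fixed
$\lambda\ne\lambda^*_{\beta,s}$, Proposition~\ref{prop:first} shows that both
functions have the sign of $\lambda-\lambda^*_{\beta,s}$ for all large $N$.
Hence both crossings converge to $\lambda^*_{\beta,s}$.
\end{proof}

\section{Conclusion}

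Strict shape monotonicity and a square sign diagram independent of $N$ hold in
the orthogonal class at every positive order, as they do in the unitary class.
The two diagrams differ: the orthogonal one changes sign only at $s=1$. Its
transition lies in the range $0<s<1$ and occurs at a shape of order one, whereas
the unitary transition of \cite{H1} occurs at a shape of order $1/N$.

The symplectic answer is partial. The sign of the decrement is determined for
$0<s\le2$ and all shapes, and Remark~\ref{rem:six} shows that at higher orders
it can depend on $N$. We have not determined the finite-$N$ sign for $s>2$, nor
proved symplectic shape monotonicity outside $1\le s\le2$.

\end{document}
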